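\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[a4paper,left=3.25cm,right=3.25cm]{geometry}
\usepackage{hyperref}

\newtheorem{Prop}{Proposition}
\newtheorem{Lem}[Prop]{Lemma}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\TT}{\mathbf{T}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Voronoi integration with independent samples:\\ variance lower bounds for every metric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weighting Monte Carlo samples by the volumes of their Voronoi cells reduces the variance of low-dimensional integrals, and it has been proposed to use such weights in the space of light paths. The metric is then a free parameter.

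We determine how much this freedom can achieve for $n\geq3$ independent uniform samples. For every metric fixed before sampling, the ratios $\gamma_j$ of the Voronoi variance to the Monte Carlo variance for the coordinate waves $e^{2\pi\ii x_j}$ satisfy $\prod_j\min(1,\gamma_j)\geq 16/n^4$. In dimension $d$, no metric therefore brings all these variances below $n^{-1-4/d}$. Conversely, any target ratios in $(0,1]$ with product at least $n^{-4}$ are met, up to an absolute factor, by a weighted Euclidean pseudometric. A rate-distortion form of the inequality is asymptotically exact when $n$ grows exponentially with $d$.

For a smooth periodic model of path space, with two coordinates and an attenuation $\rho$ per bounce, the best worst-case variance over all metrics has order $n^{-1}\sqrt{\log n}\,\exp(-\sqrt{8\log(1/\rho)\log n})$. The worst-case gain is also subpolynomial for a diffuse sphere whose reflectance ranges over an interval, although other unbiased weights reach $O(n^{-2}\log n)$ there.
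\end{abstract}

\section{Monte Carlo methods}

\subsection{Background on variance reduction}

Let $X_1,\ldots,X_n$, $n\geq3$, be independent samples from a probability space $(\XX,\mu)$. The Monte Carlo estimate of $\int f\,\dd\mu$ gives each sample the weight $1/n$. Its variance has order $1/n$ in any dimension, which is why it can be used on the infinite-dimensional space of light paths. A reweighting method keeps the samples and tries to lower the variance by choosing weights that reflect their positions.

Our main example is the torus $\TT^d=(\RR/\mathbf Z)^d$, $1\leq d\leq\infty$, with the uniform measure. As a probability space, it is the unit cube. We write $e_k(x)=e^{2\pi\ii\langle k,x\rangle}$ for a finitely supported integer vector $k$, and $\chi_j(x)=e^{2\pi\ii x_j}$ for the coordinate waves. For a complex random variable, $\VV[Z]=\EE|Z-\EE Z|^2$ is the sum of the variances of its real and imaginary parts.

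\subsection{Voronoi reweighting with an arbitrary metric}

Vo\v{r}echovsk\'y et al.\ \cite{VSE} and Guo and Eisemann \cite{GE} derive the weights from the volumes of clipped or periodic Voronoi cells. Vandewi\`ele, Chenavier, Delepoulle and Renaud \cite{VCDR} use the Euclidean cells of a Poisson process of intensity $n$ in $\RR^d$. They prove that the estimator is unbiased, with variance $O(n^{-1-2\alpha/d})$ for compactly supported $\alpha$-H\"older integrands, $\alpha\leq1$. Leluc et al.\ \cite{LPSZ} obtain the same rate on metric spaces with nearest neighbor control variates.

The authors of \cite{VCDR} tessellate only the pixel, and they observe little gain on diffuse surfaces. They suggest tessellating the space of paths instead. That space has no preferred metric, and a well-chosen one could exploit the small contribution of late bounces. To assess the suggestion, one needs a lower bound that holds for all metrics.

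A \emph{Voronoi rule} consists of a probability space $(\YY,\pi)$ and a measurable cost $c:\YY\times\XX\to\RR$. Each $y\in\YY$ is assigned to the sample that minimizes $c(y,X_i)$, and is shared equally in case of ties. If $v_i$ is the $\pi$-mass assigned to $X_i$, the estimator is
\[Qf=\sum_{i=1}^n v_i f(X_i).\]
The rule may depend on $n$ and on the family of integrands under study, but not on the samples. It need not be unbiased. Taking $(\YY,\pi)=(\XX,\mu)$ covers every measurable metric, including clipped and periodic cells. Enlarging $\YY$ covers averages over several tessellations. On $\TT^d$, a rule is \emph{translation invariant} if $(\YY,\pi)=(\TT^d,\mu)$ and $c(y,x)=H(x-y)$ for some function $H$.

We ask which variances such rules can achieve, first on a cube and then on path space.

\section{Approximation of several integrals using one tessellation}

If $F$ is uniformly distributed on the unit circle under $\mu$, its Monte Carlo variance is $1/n$. The number $\gamma(F)=n\VV[QF]$ is thus the ratio of the Voronoi variance to the Monte Carlo variance. Define
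\[\Lambda(\kappa)=\log\int_0^1e^{\kappa\cos2\pi x}\dd x,\qquad
R(D)=\sup_{\kappa\geq0}\big(\kappa\sqrt{1-D}-\Lambda(\kappa)\big),\quad 0\leq D\leq1,\]
and put $R(D)=0$ for $D>1$. This is the rate-distortion function of a uniform point of the circle for squared error. It is a convex decreasing bijection from $(0,1]$ onto $[0,\infty)$, and
\begin{equation}\label{eq:R}
R(D)\geq\max\Big(1-D,\ \tfrac12\log\tfrac1D\Big).
\end{equation}

\begin{Prop}\label{prop:main}
Let $F_1,F_2,\ldots$ be finitely or countably many functions on $\XX$ which, under $\mu$, are independent and uniform on the unit circle. For every Voronoi rule and every $n\geq3$,
\begin{enumerate}[(i)]
\item $\sum_jR\big(\sqrt{\gamma(F_j)}\big)\leq\log(n/2)$;
\item $\prod_j\min(1,\gamma(F_j))\geq16/n^4$.
\end{enumerate}
In particular, on $\TT^d$ with $d<\infty$, we have $\max_{j\leq d}\VV[Q\chi_j]\geq n^{-1-4/d}$.
\end{Prop}

A metric can thus distribute a total reduction factor of at most $n^4/16$ among the coordinates. By (i) and \eqref{eq:R}, at most $2\log(n/2)$ of them can have their variance divided by four. The largest rendering experiments of \cite{VCDR} use $n=4096$ and eight bounces. With two random numbers per bounce, $d=16$. Taking $\kappa=1.7$ gives $R(3^{-1/2})>0.48>\frac1{16}\log2048$, so no metric divides all sixteen variances by three.

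The next two results show that Proposition \ref{prop:main} is sharp. For $z\in\TT$, let $\bar z$ be its representative in $[-\frac12,\frac12)$.

\begin{Prop}\label{prop:converse}
There is an absolute constant $C$ with the following property. Let $d\leq\infty$, $n\geq3$, and let $D_j\in(0,1]$ satisfy $\prod_jD_j^2\geq n^{-4}$. The translation invariant rule defined by
\[H(z)=\sum_{j:\,D_j\leq1/4}\bar z_j^{\,2}/D_j\]
is unbiased, and for every $f\in L^2(\TT^d)$,
\[\VV[Qf]\leq\frac Cn\sum_k|\hat f(k)|^2\min\Big(1,\sum_jk_j^2D_j\Big)^2.\]
In particular, $\gamma(\chi_j)\leq CD_j^2$ for all $j$.
\end{Prop}

\begin{Prop}\label{prop:exact}
Let $d\to\infty$. For each $d$, let $D_1,\ldots,D_d$ lie in a fixed compact subset of $(0,1)$, and let $n=n(d)$ satisfy $\log n=\sum_jR(D_j)+o(d)$. Define $\kappa_j$ by $\Lambda'(\kappa_j)=\sqrt{1-D_j}$. The Voronoi cells of the metric $\big(\sum_j\kappa_j|\chi_j(x)-\chi_j(y)|^2\big)^{1/2}$ on $\TT^d$ give
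\[\frac1d\sum_{j=1}^d\big|\gamma(\chi_j)-D_j^2\big|\longrightarrow0.\]
\end{Prop}

When the $D_j$ are equal, so are the ratios $\gamma(\chi_j)$. Propositions \ref{prop:main} and \ref{prop:exact} then give the exact optimum over all Voronoi rules:
\[\frac{\log n}{d}\to r\in(0,\infty)\quad\Longrightarrow\quad\inf_Q\max_{j\leq d}\gamma(\chi_j)\to\big(R^{-1}(r)\big)^2.\]

The earlier lower bounds that we know are of two kinds. Schulte \cite{Schulte} and Th\"ale and Yukich \cite{TY} treat indicator functions and Euclidean cells. Bakhvalov's bounds \cite{Bakhvalov} apply to all algorithms, but concern the worst function in a smoothness class, and this function changes with $n$. The bounds for infinite-dimensional quadrature in \cite{DMR} and the curse of dimensionality for nonnegative weights in \cite{Dick,NP} also concern large classes of functions. Such arguments do not apply to $\chi_1,\ldots,\chi_d$, which are all integrated exactly by two suitable points with equal weights. We know of no earlier variance bound that is uniform over metrics.

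In fixed dimension, Proposition \ref{prop:converse} with $D_j=n^{-2/d}$ gives the variance $O(n^{-1-4/d})$ for periodic $C^2$ integrands. This second-order accuracy comes from Sibson's identity \cite{Sibson}. For $d=1$, the estimator is a periodic version of the random trapezoidal rule of \cite{YKS}. The point of Proposition \ref{prop:converse} is that $C$ depends neither on the dimension nor on the anisotropy.

Proposition \ref{prop:main} rests on an identity. The real part of the covariance between $QF_j$ and $\sum_iF_j(X_i)$ is the mean variance of $F_j$ on the ball that reaches from a random $y$ to its third nearest sample. This ball has measure about $3/n$, so it cannot constrain many independent variables. That last step is the entropy argument of Shannon's rate-distortion converse \cite[Chapter 10]{CT} and of the proof of Chang's inequality in \cite{IMR}. The resulting ceiling is analogous to Korovkin's saturation theorem for positive operators \cite{Korovkin}.

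The proofs are in Appendices \ref{app:main}--\ref{app:exact}.

\section{Application to integration problems}

For a single integrand $f$, a general rule can reduce the problem to one dimension by using the cost $|f(x)-f(y)|$. Translation invariance prevents this, and the lower bound then holds for each integrand separately. It also holds in the Poisson setting of \cite{VCDR}.

\begin{Prop}\label{prop:single}
\begin{enumerate}[(i)]
\item Let $f\in L^2(\TT^d)$, $d\leq\infty$, and let $k^1,\ldots,k^r$ be linearly independent frequencies. Every translation invariant rule satisfies
\[\VV[Qf]\geq r\,n^{-1-4/r}\prod_{i=1}^r|\hat f(k^i)|^{2/r}.\]
\item Let $f:\RR^d\to\RR$ be bounded, measurable, compactly supported and not almost everywhere zero. Let $\eta_n$ be a Poisson process of intensity $n\geq1$ in $\RR^d$. Let $H:\RR^d\to[0,\infty)$ be measurable, with bounded sublevel sets and Lebesgue-null level sets. If $v(x)$ is the volume of the cell of $x\in\eta_n$ for the cost $H(x-y)$, then
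\[\VV\Big[\sum_{x\in\eta_n}f(x)v(x)\Big]\geq c\,n^{-1-4/d},\]
where $c>0$ depends only on $f$ and $d$.
\end{enumerate}
\end{Prop}

By (ii), no smoothness assumption and no change of norm, even one depending on $n$, can raise the exponent $2\alpha/d$ of \cite{VCDR} beyond $4/d$. By (i), if $f\in L^2(\TT^\infty)$ is not a function of finitely many coordinates, every sequence of translation invariant rules has variance at least $n^{-1-o(1)}$. The proof is in Appendix \ref{app:single}.

\section{Results for global illumination}

For a family $\mathcal F$ of integrands, put
\[\mathcal V_n(\mathcal F)=\inf_Q\sup_{f\in\mathcal F}\VV[Qf],\]
where $Q$ ranges over all Voronoi rules. The upper bounds below are attained by unbiased rules, so the results also hold for the mean squared error. They are proved in Appendix \ref{app:path}.

\subsection{A smooth model of path space}

Path tracing expands the solution of the rendering equation \cite{Kajiya} as a sum over bounces. We model this with two coordinates and an attenuation $\rho\in(0,1)$ per bounce. Let $\mathcal F_\rho$ consist of the functions
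\[f(x)=\sum_{\ell\geq1}\rho^\ell f_\ell(x_1,\ldots,x_{2\ell}),\qquad x\in\TT^\infty,\]
where $f_\ell\in C^2(\TT^{2\ell})$, $|f_\ell|\leq2$ and $|\partial_j^2f_\ell|\leq4\pi^2$ for all $j$. It contains the much smaller family $\mathcal A_\rho$ of the functions $\sum_j\rho^{\lceil j/2\rceil}\cos(2\pi x_j+\theta_j)$, with arbitrary phases $\theta_j$.

\begin{Prop}\label{prop:path}
As $n\to\infty$, with constants depending only on $\rho$,
\[\mathcal V_n(\mathcal A_\rho)\asymp\mathcal V_n(\mathcal F_\rho)\asymp\frac{\sqrt{\log n}}{n}\exp\Big(-\sqrt{8\log(1/\rho)\log n}\Big).\]
\end{Prop}

This order is attained by a squared Euclidean distance that gives weight $\rho^\ell$ to bounce $\ell$ and ignores the bounces beyond $\sqrt{2\log n/\log(1/\rho)}+O(1)$.

\subsection{A diffuse sphere}

The obstruction also occurs in an actual scene. Consider the inside of a Lambertian sphere of reflectance $t$, emitting the radiance $1+\cos(\phi+\theta)$ at longitude $\phi$. A cosine-distributed ray leaving the wall hits a uniform point of the sphere, wherever it starts. The vertices of a path are therefore independent and uniform. If $2\pi x_\ell$ is the longitude of the $\ell$-th vertex, the mean incident radiance at a point of the wall is the integral of
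\[f_{t,\theta}=\sum_{\ell\geq1}t^{\ell-1}\big(1+\cos(2\pi x_\ell+\theta)\big)\]
over the space $\XX$ of all vertex sequences. We let $t$ range over an interval, as it does when the reflectance depends on the wavelength and all wavelengths share the same weights.

\begin{Prop}\label{prop:sphere}
Let $0\leq t_0<t_1<1$ and $\mathcal S=\{f_{t,\theta}:t_0\leq t\leq t_1,\ \theta\in\RR\}$. There are $c,C>0$ such that, for all large $n$,
\[n^{-1}e^{-C\sqrt{\log n}}\leq\mathcal V_n(\mathcal S)\leq n^{-1}e^{-c\sqrt{\log n}}.\]
\end{Prop}

\subsection{Comparison with other weights}

For $\mathcal A_\rho$ and $\mathcal S$, the slow convergence is due to the Voronoi weights. Indeed, a standard control variate construction (compare \cite{PS}) does much better with the same samples. Let $\Psi(x,x')=2\sum_{j\leq K}\cos2\pi(x_j-x'_j)$, let $P$ be the orthogonal projection with this kernel, and put
\[w_i=\frac1n-\frac1{n(n-1)}\sum_{l\neq i}\Psi(X_i,X_l).\]
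Then
\[\sum_iw_if(X_i)=\frac1n\sum_i(f-Pf)(X_i)-\frac1{n(n-1)}\sum_{i\neq l}\big(f(X_i)\Psi(X_i,X_l)-Pf(X_l)\big).\]
The terms of the last sum are centered in each variable. Hence the estimator is unbiased for every integrable $f$, and its variance is at most
\[\frac1n\Big\|f-Pf-\int f\,\dd\mu\Big\|_2^2+\frac{4K\|f\|_\infty^2}{n(n-1)}.\]
Taking $K$ to be a large multiple of $\log n$ gives $O(n^{-2}\log n)$, uniformly on $\mathcal A_\rho$ and on $\mathcal S$.

\section{Discussion and perspectives}

In the models above, tessellating path space improves on Monte Carlo by an unbounded factor, but no metric makes this factor a power of $n$. We have counted only evaluations of the integrand, and have ignored the cost of computing the cells.

Two hypotheses delimit the lower bounds. The samples must be independent, so lattices and determinantal processes are not covered. The cost must also be fixed before sampling. Some such restriction is needed, because any positive weights with sum one are the cell volumes of a power diagram fitted to the samples \cite{AHA}. It would be interesting to know how much dependence on the samples is needed to escape Proposition \ref{prop:main}, and what replaces it for repulsive processes.

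\appendix

\section{Proof of Proposition \ref{prop:main}}\label{app:main}

\paragraph{The function $R$.}
We have $\Lambda=\log I_0$, where $I_0$ is the modified Bessel function. The derivative $\Lambda'$ increases from $0$ to $1$ on $[0,\infty)$. For $0<D<1$, the supremum defining $R(D)$ is attained where $\Lambda'(\kappa)=\sqrt{1-D}$, and
\[R'(D)=-\frac{\kappa}{2\Lambda'(\kappa)}.\]
Let $\zeta_i$ be the positive zeros of the Bessel function $J_0$. The product formula $I_0(\kappa)=\prod_i(1+\kappa^2/\zeta_i^2)$ shows that $\Lambda'(\kappa)/\kappa=\sum_i2/(\kappa^2+\zeta_i^2)$ decreases from $\Lambda''(0)=1/2$. Hence $R$ is convex and $R'\leq-1$ on $(0,1)$. Bessel's equation gives
\[0\leq\Lambda''(\kappa)=1-\Lambda'(\kappa)^2-\Lambda'(\kappa)/\kappa,\]
so $R'(D)\leq-1/(2D)$. Since $R(1)=0$, this proves \eqref{eq:R}. In particular, (i) implies (ii). It suffices to prove (i) for a finite family.

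\paragraph{A covariance identity.}
Let $Y$ have law $\pi$ and let $T_1,\ldots,T_n$ be uniform on $[0,1]$, all independent of each other and of the samples. Put
\[U_i=\mu\{x:c(Y,x)<c(Y,X_i)\}+T_i\,\mu\{x:c(Y,x)=c(Y,X_i)\}.\]
Given $Y$, the pairs $(X_i,U_i)$ are independent and identically distributed, and $U_i$ is uniform on $[0,1]$. Order the samples as $X_{(1)},X_{(2)},\ldots$ by increasing $U_i$. This orders them by cost and breaks ties uniformly at random. Therefore
\[Qf=\EE[f(X_{(1)})\mid X_1,\ldots,X_n].\]

Let $W_i$ be the first sample in this order once $X_i$ is deleted. It is independent of $X_i$, so $\EE[F_\ell(W_i)\overline{F_j(X_i)}]=0$. Moreover, $W_i=X_{(2)}$ if the index $i$ comes first, and $W_i=X_{(1)}$ otherwise. It follows that
\begin{equation}\label{eq:cov}
\Gamma_{\ell j}:=\EE\Big[QF_\ell\sum_i\overline{F_j(X_i)}\Big]
=\EE\Big[\big(F_\ell(X_{(1)})-F_\ell(X_{(2)})\big)\overline{F_j(X_{(1)})}\Big].
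\end{equation}
Put $\Gamma_j=\re\Gamma_{jj}$. The sum $\sum_iF_j(X_i)$ is centered and has variance $n$, so the Cauchy--Schwarz inequality gives $\Gamma_j\leq\sqrt{\gamma(F_j)}$.

Since $|F_j|=1$, we have $\Gamma_j=1-\EE\re[F_j(X_{(1)})\overline{F_j(X_{(2)})}]$, which is symmetric in the two samples. Condition on $Y=y$ and on the third order statistic $U_{(3)}=u$. The unordered pair $\{X_{(1)},X_{(2)}\}$ then consists of two independent points with law
\[\nu=\PP(X_1\in\cdot\mid Y=y,\ U_1<u),\qquad\text{which satisfies }\nu\leq\mu/u.\]
Writing $m_j=m_j(y,u)=\int F_j\,\dd\nu$, we obtain
\begin{equation}\label{eq:ball}
\Gamma_j=\EE\big[1-|m_j(Y,U_{(3)})|^2\big].
\end{equation}

\paragraph{An entropy bound.}
Fix $y$, $u$ and numbers $\kappa_j\geq0$. Choose $\omega_j$ of modulus one with $\omega_jm_j=|m_j|$, and put $G=\sum_j\kappa_j\re(\omega_jF_j)$. By Jensen's inequality, the bound $\nu\leq\mu/u$ and the independence of the $F_j$,
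\[\sum_j\kappa_j|m_j|=\int G\,\dd\nu\leq\log\int e^G\dd\nu\leq\log\frac1u+\sum_j\Lambda(\kappa_j).\]
Optimizing over the $\kappa_j$ gives $\sum_jR(1-|m_j|^2)\leq\log(1/u)$. The variable $U_{(3)}$ has the $\mathrm{Beta}(3,n-2)$ law. By \eqref{eq:ball} and the convexity of $R$,
\begin{equation}\label{eq:budget}
\sum_jR(\Gamma_j)\leq\EE\log\frac1{U_{(3)}}=\sum_{i=3}^n\frac1i\leq\log\frac n2.
\end{equation}
Since $R$ is nonincreasing and $\Gamma_j\leq\sqrt{\gamma(F_j)}$, assertion (i) follows. \qed

\section{Two facts on translation invariant rules}\label{app:inv}

Translating all the samples by $z$ changes neither their law nor the weights of a translation invariant rule. Averaging over $z$ gives $\EE Qf=\int f\,\dd\mu$, and therefore $\EE|Qf|^2\leq\EE Q|f|^2=\|f\|_2^2$. The translation multiplies $Qe_k$ by $e_k(z)$, so the variables $Qe_k$ are orthogonal. Thus
\begin{equation}\label{eq:diag}
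n\VV[Qf]=\sum_{k\neq0}\gamma(e_k)|\hat f(k)|^2,\qquad f\in L^2(\TT^d).
\end{equation}

Now assume that $n\geq6$ and that $H$ is even and continuous, with null level sets. The function $u(z)=\mu\{H\leq H(z)\}$ is uniform on $[0,1]$ under $\mu$. Hence
\[q(\dd z)=ne^{-nu(z)/8}\mu(\dd z)\]
has mass at most $8$. Let $N(y)$ be the sample among $X_1,\ldots,X_{n-1}$ with the smallest cost from $y$. An additional point at the origin has the cell $V=\{y:H(y)<H(N(y)-y)\}$. Define a measure $M$ on quadruples $(a,b,a',b')$ by
\[\int G\,\dd M=n^2\,\EE\int_V\int_VG\big(a,N(a)-a,a',N(a')-a'\big)\,\dd a\,\dd a'.\]

\begin{Lem}\label{lem:M}
We have
\begin{equation}\label{eq:ES}
\gamma(e_k)\leq n^2\,\EE\Big|\int_V\big(1-e_k(N(y))\big)\dd y\Big|^2.
\end{equation}
Moreover, $M=M_1+M_2$, where $M_1\leq q^{\otimes4}$ and the $(a,b,a')$-marginal of $M_2$ is at most $e^{-nu(a+b-a')/8}q^{\otimes3}$. Consequently, for bounded measurable $g$,
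\begin{equation}\label{eq:dom}
n^2\,\EE\Big|\int_Vg(y,N(y)-y)\,\dd y\Big|^2\leq72\int|g|^2\,\dd q^{\otimes2}.
\end{equation}
\end{Lem}

\begin{proof}
The Efron--Stein inequality \cite[Theorem 3.1]{BLM} states that $\VV[Z]\leq\sum_i\EE|Z-Z_i|^2$ if $Z$ is a square integrable function of independent variables and $Z_i$ is a function of all of them but the $i$-th. Take $Z=Qe_k$, and let $Z_i$ be the estimator built without $X_i$. Translating $X_i$ to the origin gives \eqref{eq:ES}.

Let $M_1$ and $M_2$ correspond to $N(a)\neq N(a')$ and $N(a)=N(a')$. Under $M$ we have $u(a)\leq u(b)$ and $u(a')\leq u(b')$. Fix the one or two samples $a+b$ and $a'+b'$. At least $n-3$ other samples must avoid a set of measure $u^*=\max(u(b),u(b'))$. This has probability at most
\[e^{-nu^*/2}\leq e^{-n(u(a)+u(b)+u(a')+u(b'))/8}.\]
There are at most $n^2$ choices of indices for $M_1$. For $M_2$ there are at most $n$, and $b'=a+b-a'$. This proves the two dominations.

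The $(a,b)$-marginal of $M$ is therefore at most $(64+8)q^{\otimes2}$. By symmetry, so is the $(a',b')$-marginal. The left side of \eqref{eq:dom} equals $\int g(a,b)\overline{g(a',b')}\,\dd M$, and the Cauchy--Schwarz inequality concludes the proof.
\end{proof}

\section{Proof of Proposition \ref{prop:converse}}\label{app:converse}

By \eqref{eq:diag}, it suffices to prove $\gamma(e_k)\leq C\min(1,\sum_jk_j^2D_j)^2$ for $k\neq0$. The set $J=\{j:D_j\leq1/4\}$ is finite. If it is empty, the weights are equal and $\gamma(e_k)=1$. If $n\leq5$, then $D_j\geq1/25$ and $\gamma(e_k)\leq5$. The claim holds in both cases, so assume $J\neq\emptyset$ and $n\geq6$.

By \eqref{eq:ES} and \eqref{eq:dom}, $\gamma(e_k)$ is bounded by an absolute constant. This settles the frequencies not supported in $J$, for which $\sum_jk_j^2D_j>1/4$. For the others, we need a moment bound that does not depend on the dimension.

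\begin{Lem}\label{lem:moment}
Let $B=\{H\leq r^2\}$, $r>0$, and $v=\mu(B)$. For $j\in J$,
\[\frac1v\int_B\bar z_j^{\,4}\,\dd\mu\leq2D_j^2\max(1,nv)^4.\]
\end{Lem}

\begin{proof}
We use Pr\'ekopa's theorem \cite{Prekopa} that marginals of log-concave functions are log-concave. In the coordinates $w_i=\bar z_i/\sqrt{D_i}$, $i\in J$, the set $B$ becomes the intersection $B'$ of a Euclidean ball of radius $r$ with a centered box containing $[-1,1]^J$. Its volume is $|B'|=v\prod_{i\in J}D_i^{-1/2}\leq nv$.

Let $p=|J|-1$. Let $\Phi(t)$ be the $p$-dimensional volume of the set of $(w_i)_{i\neq j}$ in the projected box with $\sum_{i\neq j}w_i^2\leq t$. If $p=0$, put $\Phi=\mathbf 1_{[0,\infty)}$. Then $\Phi$ is log-concave. For a uniform point of $B'$, the coordinate $w_j$ has the even log-concave density
\[\varphi(w)=\frac{\Phi(r^2-w^2)}{|B'|}\,\mathbf 1_{\{|w|\leq1/(2\sqrt{D_j})\}}.\]

Suppose first that $\Phi(r^2)\geq1$, so that $\varphi(0)\geq1/(nv)$. The function $t\mapsto\PP(|w_j|>t)$ is log-concave on $[0,\infty)$, with value $1$ and slope $-2\varphi(0)$ at zero. It is thus at most $e^{-2t/(nv)}$, and $\EE w_j^4\leq\frac32(nv)^4$.

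Suppose now that $\Phi(r^2)<1$. Since $\Phi(p)\geq2^p$, we have $r^2<p$. The chord of $\log\Phi$ over $[r^2,p]$ has slope at least $\log2$. By concavity, $2^{-t}\Phi(t)$ is nondecreasing for $t\leq r^2$. Hence $\varphi(w)2^{w^2}$ is nonincreasing in $|w|$. The fourth moment of $\varphi$ is then at most that of the Gaussian density proportional to $2^{-w^2}$, namely $3/(2\log2)^2<2$.
\end{proof}

Write $e^{-nu/8}=\frac18\int_0^\infty e^{-t/8}\mathbf 1_{\{u\leq t/n\}}\dd t$. The set $\{u\leq t/n\}$ is a ball of measure $\min(1,t/n)$, so Lemma \ref{lem:moment} gives $\int\bar z_j^{\,4}\dd q\leq C_1D_j^2$ with an absolute constant $C_1$. The measure $q$ is invariant under a change of sign of any coordinate. For $k$ supported in $J$, this implies
\begin{equation}\label{eq:four}
\int\langle k,\bar z\rangle^4\dd q\leq3\sum_{i,j}k_i^2k_j^2\int\bar z_i^{\,2}\bar z_j^{\,2}\,\dd q\leq3C_1\Big(\sum_jk_j^2D_j\Big)^2.
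\end{equation}

It remains to remove the linear term in \eqref{eq:ES}. The function
\[\psi(y)=\Big(\min_{i<n}H(X_i-y)-H(y)\Big)_+\]
is Lipschitz on $\TT^J$, so its partial derivatives have integral zero. With $a=y$ and $b=N(y)-y$, we have $\partial_j\psi=-2D_j^{-1}(\bar a_j+\bar b_j)\mathbf 1_V$ almost everywhere. Hence $\int_V(\bar a_j+\bar b_j)\,\dd y=0$ for $j\in J$. This is Sibson's identity \cite{Sibson} on the torus. We may therefore replace the integrand in \eqref{eq:ES} by
\[g(a,b)=1+2\pi\ii\langle k,\bar a+\bar b\rangle-e_k(a+b),\]
which satisfies $|g|\leq2\pi^2\langle k,\bar a+\bar b\rangle^2$. Now \eqref{eq:dom} and \eqref{eq:four} give $\gamma(e_k)\leq C(\sum_jk_j^2D_j)^2$. \qed

\section{Proof of Proposition \ref{prop:exact}}\label{app:exact}

Put $m_j=\sqrt{1-D_j}$ and $S(z)=\sum_j\kappa_j\cos2\pi z_j$. The $\kappa_j$ stay in a compact subset of $(0,\infty)$, and $\log n\asymp d$. The rule is given by $H=S(0)-S$. Appendix \ref{app:inv} applies, with $u(z)=\mu\{S\geq S(z)\}$.

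\paragraph{Comparison of $q$ with a product measure.}
For $t\in[\frac12,2]$, let $\nu_t$ be the product probability measure with density $\exp(tS-\sum_j\Lambda(t\kappa_j))$. Under $\nu_t$, the variable $S$ has mean $S_t=\sum_j\kappa_j\Lambda'(t\kappa_j)$ and variance $O(d)$. Put $E_t=tS_t-\sum_j\Lambda(t\kappa_j)$, so that $E_1=\sum_jR(D_j)=\log n+o(d)$. The derivatives of $S_t$ and $E_t$ in $t$ lie between two positive multiples of $d$. A change of measure and Chebyshev's inequality give, for large $d$,
\[\mu\{S\geq S_t\}\leq e^{-E_t},\qquad\mu\{S\geq S_t-d^{2/3}\}\geq\tfrac12e^{-E_t-2d^{2/3}}.\]
Take $t$ slightly above $1$ in the first bound and slightly below $1$ in the second. For each $\eps>0$, we get
\begin{equation}\label{eq:threshold}
n\mu\{S\geq S_1+\eps d\}\to0,\qquad n\mu\{S\geq S_1-\eps d\}\to\infty.
\end{equation}
The image of $q$ under $nu$ has density $e^{-s/8}$ on $[0,n]$. Hence $q\{|S-S_1|>\eps d\}\to0$. Outside this set, $q\leq n\mu\leq e^{2\eps d}\nu_1$ for large $d$. Since $\eps$ is arbitrary, we have the following for $r\leq4$:
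\begin{equation}\label{eq:transfer}
\nu_1^{\otimes r}(A_d)=O(e^{-cd})\text{ for some }c>0\quad\Longrightarrow\quad q^{\otimes r}(A_d)\to0.
\end{equation}

\paragraph{The masses of $M_2$ and $M$.}
Under $\nu_1^{\otimes3}$, the variable $S(a+b-a')$ is a sum of $d$ independent bounded terms. Its mean is $\sum_j\kappa_jm_j^3\leq S_1-cd$ for some $c>0$. By Hoeffding's inequality and \eqref{eq:transfer}, it is at most $S_1-cd/2$ outside a set of vanishing $q^{\otimes3}$-measure. With \eqref{eq:threshold}, this gives
\[\beta_d:=\int e^{-nu(a+b-a')/8}\dd q^{\otimes3}\longrightarrow0.\]
By Lemma \ref{lem:M}, the mass of $M_2$ tends to zero.

Let $B_a=\{z:H(z-a)\leq H(a)\}$, which has measure $u(a)$. The total mass of $M$ is
\[|M|=n^2\iint\big(1-\mu(B_a\cup B_{a'})\big)^{n-1}\dd a\,\dd a'.\]
Fix $L>0$. The region $\max(u(a),u(a'))>L/n$ contributes at most $\int_L^\infty2se^{-s/2}\dd s$. On the remaining region, bound the integrand by
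\[e^{-(n-1)(u(a)+u(a'))}+n\mu(B_a\cap B_{a'}).\]
The first term contributes at most $n^2/(n-1)^2$. The second contributes at most
\[n^3\mu^{\otimes3}\big\{(a,b,a'):u(a),u(b),u(a'),u(a+b-a')\leq L/n\big\}\leq e^{L/2}\beta_d.\]
Letting $d\to\infty$ and then $L\to\infty$ gives $\limsup|M|\leq1$.

\paragraph{Conclusion.}
Write $\gamma_j=\gamma(\chi_j)$ and $J=\{j:\gamma_j>D_j^2\}$. By \eqref{eq:ES}, $\frac1d\sum_{j\in J}\gamma_j\leq\int G\,\dd M$, where
\[G=\frac1d\sum_{j\in J}\re\Big[\big(1-\chi_j(a+b)\big)\overline{\big(1-\chi_j(a'+b')\big)}\Big].\]
We have $|G|\leq4$, and the mean of $G$ under $\nu_1^{\otimes4}$ is $G_0=\frac1d\sum_{j\in J}D_j^2$. For $\eps>0$, Hoeffding's inequality and \eqref{eq:transfer} give $q^{\otimes4}\{G>G_0+\eps\}\to0$. Since $M_1\leq q^{\otimes4}$ and $|M_2|\to0$,
\[\int G\,\dd M\leq(G_0+\eps)|M|+o(1).\]
Hence $\sum_j(\gamma_j-D_j^2)_+=o(d)$, and so $\sum_j(\sqrt{\gamma_j}-D_j)_+=o(d)$.

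On the other hand, Proposition \ref{prop:main} and the convexity of $R$ give
\[\sum_j|R'(D_j)|\,(D_j-\sqrt{\gamma_j})\leq\sum_j\big(R(\sqrt{\gamma_j})-R(D_j)\big)\leq o(d).\]
The numbers $|R'(D_j)|$ are bounded and at least $1$. Thus $\sum_j(D_j-\sqrt{\gamma_j})_+=o(d)$, and $\sum_j(D_j^2-\gamma_j)_+=o(d)$ as well. \qed

\section{Proof of Proposition \ref{prop:single}}\label{app:single}

(i) Characters with linearly independent frequencies are independent and uniform on the circle. Keep the terms $k^1,\ldots,k^r$ in \eqref{eq:diag}, and apply the arithmetic-geometric mean inequality and Proposition \ref{prop:main}(ii).

\medskip
\noindent(ii) Let $N_1(y)$ and $N_2(y)$ be the points of $\eta_n$ with the smallest and second smallest cost from $y$. For each $y$, they exist and are unique almost surely. The estimator is $Z(\eta_n)=\int f(N_1(y))\,\dd y$. It is integrable by stationarity, and we may assume that its variance is finite. Put $(A,B)=(N_1(0),N_2(0))$. The Slivnyak--Mecke formula and stationarity give
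\begin{align*}
\operatorname{Cov}\Big(Z,\sum_{x\in\eta_n}f(x)\Big)
&=\EE\sum_{x\in\eta_n}f(x)\big(Z(\eta_n)-Z(\eta_n\setminus\{x\})\big)\\
&=\EE\int f(N_1(y))\big(f(N_1(y))-f(N_2(y))\big)\dd y\\
&=\tfrac12\,\EE\|f(\cdot+A-B)-f\|_2^2.
\end{align*}

We claim that $\|f(\cdot+h)-f\|_2^2\geq c_1\min(1,|h|^2)$ for some $c_1=c_1(f)>0$. For $|h|\leq1$, Plancherel's formula bounds the left side from below by a multiple of $\int_{|\xi|\leq1}\langle\xi,h\rangle^2|\hat f(\xi)|^2\dd\xi$. This quadratic form is positive definite, because $\hat f$ is analytic and nonzero. For $|h|\geq1$, the left side is continuous and positive, and it equals $2\|f\|_2^2$ for large $|h|$. This proves the claim.

Given $A$, the point $B$ has density
\[n\exp\big(-n\,\mathrm{vol}\{H(A)<H<H(b)\}\big)\mathbf 1_{\{H(b)>H(A)\}}\leq n.\]
So $|A-B|\geq c_2n^{-1/d}$ with probability at least $1/2$, where $c_2>0$ depends only on $d$. The covariance is therefore at least $c_3n^{-2/d}$, with $c_3=c_3(f,d)>0$. Its square is at most $n\|f\|_2^2\,\VV[Z]$, which gives the result. \qed

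\section{Proofs of Propositions \ref{prop:path} and \ref{prop:sphere}}\label{app:path}

\begin{proof}[Proof of Proposition \ref{prop:path}]
Put $\lambda=\log(1/\rho)$ and $K=\lfloor\sqrt{2\log n/\lambda}\rfloor$, with $n$ large enough that $K\geq1$. The stated order is that of $K\rho^{2K}/n$.

For the lower bound, take any Voronoi rule and average the variance over independent uniform phases $\theta_j$. The cross terms vanish. The arithmetic-geometric mean inequality and Proposition \ref{prop:main}(ii) give
\[n\sup_{f\in\mathcal A_\rho}\VV[Qf]\geq\frac12\sum_{j=1}^{2K}\rho^{2\lceil j/2\rceil}\gamma(\chi_j)\geq K\rho^{K+1}n^{-2/K}.\]
Since $2\log n\leq\lambda(K+1)^2\leq\lambda K(K+3)$, this is at least $K\rho^{2K+4}$.

For the upper bound, let $D_j=\min(1,\rho^{K-\lceil j/2\rceil})$. Then $\prod_jD_j=\rho^{K(K-1)}\geq n^{-2}$, so Proposition \ref{prop:converse} applies. Let $f\in\mathcal F_\rho$, and let $Z_\ell$ be the set of frequencies whose last nonzero coordinate has index $2\ell-1$ or $2\ell$. Only the functions $f_{\ell'}$ with $\ell'\geq\ell$ contribute to these frequencies. By Parseval's formula, for $j\leq2\ell$,
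\[\Big(\sum_{k\in Z_\ell}k_j^4|\hat f(k)|^2\Big)^{1/2}\leq\sum_{\ell'\geq\ell}\rho^{\ell'}\frac{\|\partial_j^2f_{\ell'}\|_2}{4\pi^2}\leq\frac{\rho^\ell}{1-\rho}.\]
Proposition \ref{prop:converse} and Minkowski's inequality on each $Z_\ell$ yield
\[n\VV[Qf]\leq\frac{C}{(1-\rho)^2}\sum_{\ell\geq1}\Big(\rho^\ell\sum_{j\leq2\ell}D_j\Big)^2.\]
The expression in parentheses is $O(\rho^K)$ for $\ell\leq K$, and $O(\rho^\ell(1+\ell-K))$ for $\ell>K$. The sum is thus $O(K\rho^{2K})$. As $\mathcal A_\rho\subset\mathcal F_\rho$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sphere}]
The functions $F_\ell=e^{2\pi\ii x_\ell}$ are independent and uniform on the circle. Put $g_t=\sum_\ell t^{\ell-1}F_\ell$. Voronoi rules integrate constants exactly, so
\[\tfrac12\VV[Qg_t]\leq\sup_\theta\VV[Qf_{t,\theta}]\leq\VV[Qg_t].\]
Let $K=\lceil\sqrt{\log n}\rceil$. Apply Proposition \ref{prop:converse} to the longitudes, with $D_\ell=n^{-2/K}$ for $\ell\leq K$ and $D_\ell=1$ otherwise. This gives $n\VV[Qg_t]=O(n^{-4/K}+t_1^{2K})$ uniformly in $t\leq t_1$, which is the upper bound.

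For the lower bound, take any rule and put $\eps^2=\sup_{t_0\leq t\leq t_1}n\VV[Qg_t]$. We may assume $\eps\leq1$. By \eqref{eq:cov}, $|\Gamma_{\ell j}|\leq2$. With $r=(1+t_1)/2$, the functions
\[G_j(z)=\sum_{\ell\geq1}\Gamma_{\ell j}z^{\ell-1}\]
are therefore holomorphic and bounded by $A=2/(1-r)$ on the disc $\Delta=\{|z|<r\}$. For $t\in[t_0,t_1]$, the number $G_j(t)$ is the covariance of $Qg_t$ with $\sum_iF_j(X_i)$, so $|G_j(t)|\leq\eps$.

The two-constants theorem \cite[Section 4.3]{Ransford} gives $|G_j(z)|\leq\eps^{\omega(z)}A^{1-\omega(z)}$ on $\Delta$. Here $\omega$ is the harmonic measure of $[t_0,t_1]$ in $\Delta\setminus[t_0,t_1]$, extended by $1$ on the segment. It is continuous and positive on $\Delta$, so it has a minimum $\omega_0>0$ on the circle $|z|=r/2$. Since $r\geq1/2$, Cauchy's estimate on this circle gives
\[\Gamma_j\leq|\Gamma_{jj}|\leq A\,4^K\eps^{\omega_0},\qquad j\leq K.\]
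By \eqref{eq:budget} and \eqref{eq:R}, $\max_{j\leq K}\Gamma_j\geq n^{-2/K}$. Hence $\eps^{\omega_0}\geq A^{-1}4^{-K}n^{-2/K}$, and so $\eps^2\geq e^{-C\sqrt{\log n}}$ with $C$ depending only on $t_0$ and $t_1$.
\end{proof}

\end{document}
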